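\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\Homeo}{Homeo}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\R}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fm}{\mathfrak m}

\begin{document}

\title[Homogeneous Spaces with an Intrinsic Chronometer]{Locally Compact Homogeneous Spaces with an Intrinsic Chronometer}
\author{Claude}
\date{Autonomous unpublished manuscript}

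\begin{abstract}
We describe homogeneous spaces with an intrinsic chronometer (time separation function) without assuming that the space is a group or a manifold. Let $X$ be a connected, locally compact, second countable space with such a chronometer. Suppose either that chronological diamonds are open and the isometries act transitively, or that the isometries preserving a nonzero Radon measure act transitively. We prove that the group in question is locally compact. If $X$ is finite-dimensional or locally contractible, then it is a homogeneous manifold $G/H$ of a Lie group, and the chronometer is generated by a unique invariant sub-Lorentzian structure. The stabilizer $H$ may be noncompact. In general, $X$ is an inverse limit of such manifolds. This is a Lorentzian analog of Berestovskii's structure theorem for homogeneous length spaces, and it extends a recent theorem of Beden on Lie groups. We also prove the direct theorem, and we show by an example that transitivity of the isometry group alone is not sufficient. The main tool is an invariant metric on the space of small chronological diamonds.
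\end{abstract}

\maketitle

\section{Introduction}

In metric geometry, homogeneity forces smoothness. V.\,N.~Berestovskii proved that a locally compact homogeneous space with an intrinsic metric is an inverse limit of homogeneous sub-Finsler manifolds $G/H$, and that it is itself such a manifold if it is finite-dimensional or locally contractible \cite{Ber88, Ber89}; see also the survey \cite{BerSurvey}. The proof has three steps. The isometry group is locally compact by the theorem of van Dantzig and van der Waerden. The solution of Hilbert's fifth problem then produces Lie groups. Finally, an invariant intrinsic metric on a homogeneous manifold is shown to come from a distribution and a norm.

It is natural to ask for a Lorentzian version of this theorem, in particular for the Lorentzian length spaces of M.~Kunzinger and C.~S\"amann \cite{KS}. The results known to us concern the third step. V.\,N.~Berestovskii and V.\,M.~Gichev \cite{BG00, BG01} studied left-invariant antimetrics on topological groups and described the intrinsic ones on Lie groups in terms of anti-norms. Orders on homogeneous manifolds defined by invariant cone fields were investigated by J.\,D.~Lawson \cite{Lawson} and K.-H.~Neeb \cite{Neeb}. The closest work is that of R.\,G.~Beden \cite{Beden}. He gave a system of axioms for an intrinsic chronometer and proved that every left-invariant chronometer on a connected Lie group is generated by a unique cone and anti-norm in the Lie algebra, and that the cone satisfies the Chow--Rashevskii condition.

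In Beden's theorem the smooth structure and a simply transitive Lie group are given in advance. Without them, the metric argument breaks down at its first step. Isometries of a chronometer need not preserve any metric compatible with the topology, as the boosts of Minkowski space show. They need not even form a locally compact group. For example, order $\R^2$ coordinatewise and let the chronometer be the increment of the first coordinate. Then every increasing homeomorphism of the second coordinate is an isometry.

In this paper we carry out all three steps. The main (inverse) Theorem~\ref{thm:main} applies to a locally compact space with a chronometer satisfying the axioms of \cite{Beden}, under any one of the following homogeneity assumptions:
\begin{itemize}
\item[(a)] the isometries act transitively, and chronological diamonds are open (as they are in every Lorentzian length space);
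\item[(b)] the isometries preserving a given nonzero Radon measure act transitively;
\item[(c)] a second countable locally compact group acts continuously and transitively by isometries.
\end{itemize}
We show that (a) and (b) each imply (c), and that (c) implies the Lorentzian counterparts of both conclusions of Berestovskii. Assumptions (a) and (b) involve no smooth structure and no topology on the group. The spaces of \cite{Beden} satisfy (c), and also (b) with the Haar measure. Example~\ref{ex:bad} is a chronometer on a convex domain in $\R^5$ which has a transitive isometry group but no transitive Lie group of isometries. Thus the extra conditions in (a) and (b) cannot simply be omitted. The direct Theorem~\ref{thm:direct} determines which invariant structures on $G/H$ occur.

\vspace{1ex}
\noindent\textbf{Geometric idea of the proof.}
A point of Minkowski space has a noncompact stabilizer, but a diamond has a compact one. We therefore let the isometries act on the space $P$ of small diamonds, which takes the place of the frame bundle. To each diamond we attach a compactly supported function: in case (a), the smaller of the time separations from its two vertices, and in case (b), its indicator. The distance between these functions is an invariant metric on $P$. We prove that it induces the topology of $P$ and that $P$ is connected. The theorem of van Dantzig and van der Waerden can then be applied to $P$.

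The idea of comparing time separation functions in the uniform norm is due to J.~Noldus \cite{Noldus}; see also E.~Minguzzi and S.~Suhr \cite{MS}. For metrics given by volumes of symmetric differences see \cite{Muller}, and for spaces of diamonds see \cite{BMS}. What is added here is the localization to small diamonds, which requires neither compactness nor global hyperbolicity. Once a Lie group is available, we adapt the arguments of \cite{Beden} and the tangent wedge construction of Lie semigroup theory \cite{HHL} to an arbitrary closed stabilizer. The inverse limit follows the scheme of \cite{Ber89}. Quotients of smooth spacetimes by isometric actions are discussed in \cite{Zan}.

\section{Transformation Groups and Local Coordinates in a Homogeneous Manifold}

This section collects the classical results that we use. Throughout the paper, a \emph{space} is a connected, locally compact, second countable Hausdorff space. Lie groups are second countable and need not be connected. For a space $X$, the group $\Homeo(X)$ carries its usual Polish group topology. In it, $f_n\to f$ if and only if $x_n\to x$ always implies $f_n(x_n)\to f(x)$ and $f_n^{-1}(x_n)\to f^{-1}(x)$.

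\begin{lemma}[Effros {\cite[Theorem 2.1]{Effros}}]\label{lem:effros}
If a Polish group $G$ acts continuously and transitively on a space $X$, then every orbit map $g\mapsto gx$ is open. Thus $X$ is the quotient of $G$ by the stabilizer of $x$, and every sequence $x_n\to x$ has the form $x_n=g_nx$ with $g_n\to e$.
\end{lemma}

In particular, an open subgroup of $G$ has open orbits, and so is transitive on the connected space $X$.

\begin{lemma}[van Dantzig--van der Waerden; {\cite[Ch.~I, Theorem 4.7]{KN}}]\label{lem:dw}
The isometry group of a connected, locally compact, second countable metric space is a second countable locally compact group in the compact-open topology.
\end{lemma}

\begin{lemma}[Gleason--Yamabe \cite{Yamabe, MZ}]\label{lem:gy}
A second countable locally compact group has an open subgroup $G'$ with compact normal subgroups $N_1\supset N_2\supset\cdots$ such that each $G'/N_i$ is a Lie group and each neighborhood of $e$ contains some $N_i$.
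\end{lemma}

\begin{lemma}[{\cite[\S 6.3]{MZ}, \cite{AD}, \cite[Theorem B]{HK}}]\label{lem:lie}
Let a second countable locally compact group $G$ act continuously, effectively and transitively on a space $X$. If $X$ is locally contractible, or is locally connected and has finite covering dimension, then $G$ is a Lie group.
\end{lemma}

\begin{lemma}[Krener \cite{Krener}]\label{lem:krener}
Let a set $S$ generate the Lie algebra $\fg\ne0$ of a Lie group $G$. Then each neighborhood of $e$ contains a nonempty open set consisting of products $\exp(t_1A_1)\cdots\exp(t_kA_k)$ with $k\ge1$, $t_j>0$, $A_j\in S$.
\end{lemma}

Now let $G$ be a Lie group and $H$ a closed subgroup, with Lie algebras $\fg$ and $\fh$, such that $M=G/H$ is connected. Put $o=eH$ and let $\pi:\fg\to T_oM=\fg/\fh$ be the projection. Fix a Euclidean norm on $\fg$ and a linear complement $\fm$ of $\fh$, and identify $\fm$ with $T_oM$. No invariance of $\fm$ is assumed. The map $z\mapsto\exp(z)o$ is a chart on a ball in $\fm$, and we identify points near $o$ with their coordinates. Let $\Psi(z):\fm\to\fm$ be the differential at $o$ of the transformation $\exp z$, written in this chart. It is smooth in $z$, and $\Psi(0)=\mathrm{id}$. For small $x,y\in\fm$,
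\begin{equation}\label{eq:bch}
\log\big(\exp(-x)\exp y\big)=y-x+O\big((|x|+|y|)\,|y-x|\big),
\end{equation}
because the left side vanishes for $y=x$ and its derivative in $y$ is $\mathrm{id}+O(|x|+|y|)$.

Since $G\to M$ is a smooth principal bundle, an absolutely continuous curve $\gamma$ in $M$ has an absolutely continuous lift $g(t)$ starting at any point over $\gamma(0)$. We call the integrable function $u=g^{-1}\dot g$ the \emph{control} of the lift. The transformation $g(t)$ carries $\pi u(t)$ to $\dot\gamma(t)$. Conversely, each $u\in L^1([0,1];\fg)$ is the control of a unique curve $g_u$ with $g_u(0)=e$. The map $u\mapsto g_u(1)$ is continuous on $L^1$. Indeed, the curve $g_ug_v^{-1}$ has control $\Ad(g_v)(u-v)$, so for fixed $v$ its length in a left-invariant Riemannian metric is $O(\|u-v\|_{L^1})$.

\section{Basic Definitions}

Let $X$ be a space and let $\tau:X\times X\to\{-\infty\}\cup[0,+\infty]$. Write $x\le y$ if $\tau(x,y)\ge0$, and put $\tau^+=\max(\tau,0)$,
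\begin{gather*}
I^+(p)=\{x:\tau(p,x)>0\},\qquad I^-(q)=\{x:\tau(x,q)>0\},\\
I(p,q)=I^+(p)\cap I^-(q),\qquad J(p,q)=\{x:p\le x\le q\}.
\end{gather*}
The sets $I(p,q)$ are the \emph{chronological diamonds}. A continuous curve $\gamma:[a,b]\to X$ is \emph{$\tau$-admissible} if $\gamma(s)\le\gamma(t)$ whenever $s\le t$. Its length $L_\tau(\gamma)$ is the infimum of the sums $\sum_j\tau(\gamma(t_{j-1}),\gamma(t_j))$ over all partitions of $[a,b]$.

\begin{definition}
The function $\tau$ is an (intrinsic) \emph{chronometer} if it has the following properties.
\begin{enumerate}
\item \textbf{Reflexivity and antisymmetry:} $\tau(x,x)=0$, and $x\le y\le x$ implies $x=y$.
\item \textbf{Reverse triangle inequality:} $\tau(x,z)\ge\tau(x,y)+\tau(y,z)$ whenever $x\le y\le z$.
\item \textbf{Local upper semicontinuity:} each point has an open neighborhood $U$ such that $\tau$ is upper semicontinuous on $U\times U$.
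\item \textbf{Intrinsic property:} if $x\le y$, then there are $\tau$-admissible curves from $x$ to $y$, and $\tau(x,y)$ is the supremum of their lengths.
\item \textbf{Consistency with the topology:} each neighborhood $U$ of a point $x$ contains points $p,q$ with $x\in\Int I(p,q)$ and $I(p,q)\subset U$.
\end{enumerate}
\end{definition}

These are the axioms of \cite{Beden} with left-invariance removed. An \emph{isometry} is a homeomorphism of $X$ preserving $\tau$. If the diamonds are open, they form a base of the topology, and every bijection preserving $\tau$ is an isometry. We write $\Iso(X,\tau)$ for the group of isometries and $\Iso(X,\tau,\mu)$ for its subgroup preserving a Radon measure $\mu$. Both carry the topology induced from $\Homeo(X)$.

\begin{definition}
An \emph{invariant anti-norm} on $M=G/H$ is a $G$-invariant function $\nu:TM\to\{-\infty\}\cup[0,+\infty)$ whose restriction $\nu_o$ to $T_oM$ is upper semicontinuous and satisfies
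\[
\nu_o(0)=0,\qquad \nu_o(tv)=t\nu_o(v)\quad(t>0),\qquad \nu_o(v+w)\ge\nu_o(v)+\nu_o(w),
\]
and for which the closed convex cone $C_o=\{\nu_o\ge0\}$ is pointed. It is an \emph{invariant sub-Lorentzian structure} if, in addition, $\nu_o$ takes a positive value and $\pi^{-1}(C_o)$ generates the Lie algebra $\fg$ (the Chow--Rashevskii condition).
\end{definition}

An absolutely continuous curve $\gamma$ is \emph{$\nu$-admissible} if $\nu(\dot\gamma)\ge0$ almost everywhere. Its length is $\ell_\nu(\gamma)=\int\nu(\dot\gamma)\,dt$. Let $\tau_\nu(x,y)$ be the supremum of the lengths of the $\nu$-admissible curves from $x$ to $y$, where $\sup\varnothing=-\infty$. In the chart of Section~2, a curve $z(t)$ is $\nu$-admissible exactly when $\dot z=\Psi(z)w$ with $w(t)\in C_o$, and then $\ell_\nu(z)=\int\nu_o(w)\,dt$.

\begin{remark}
Since $C_o$ is closed, convex and pointed, and $\nu_o$ is upper semicontinuous, there are a linear form $\xi$ on $\fm$ and a constant $K>0$ such that
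\begin{equation}\label{eq:xi}
\xi(v)\ge2|v|,\qquad \nu_o(v)\le K|v|\qquad(v\in C_o).
\end{equation}
The set $\widehat C=\{(v,c):0\le c\le\nu_o(v)\}$ is a closed convex cone, so it contains the integral of any integrable function with values in it. This gives Jensen's inequality
\begin{equation}\label{eq:jensen}
\nu_o\Big(\int w\,dt\Big)\ge\int\nu_o(w)\,dt\qquad\text{for integrable $w$ with values in $C_o$.}
\end{equation}
\end{remark}

\section{Main Theorem}

\begin{theorem}\label{thm:main}
Let $\tau$ be a chronometer on a connected, locally compact, second countable Hausdorff space $X$. Let a group $G$ act transitively on $X$, and assume one of the following:
\begin{itemize}
\item[(a)] the diamonds $I(p,q)$ are open, and $G=\Iso(X,\tau)$;
\item[(b)] $G=\Iso(X,\tau,\mu)$ for a nonzero Radon measure $\mu$;
\item[(c)] $G$ is a second countable locally compact group acting continuously and effectively by isometries.
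\end{itemize}
Let $H$ be the stabilizer of a point $o$. Then the following statements hold.

\smallskip\noindent
{\rm I.} In cases {\rm(a)} and {\rm(b)}, the group $G$ is second countable and locally compact.

\smallskip\noindent
{\rm II.} If $X$ has finite covering dimension or is locally contractible, then $G$ is a Lie group, $X=G/H$, and $\tau=\tau_\nu$ for exactly one invariant sub-Lorentzian structure $\nu$. It is given by
\begin{equation}\label{eq:formula}
\nu_o(\pi A)=\lim_{t\to0^+}\frac{\tau(o,\exp(tA)o)}{t}=\inf_{t>0}\frac{\tau(o,\exp(tA)o)}{t}\qquad(A\in\fg).
\end{equation}

\smallskip\noindent
{\rm III.} In general, $G$ has an open subgroup $G'$ with compact normal subgroups $N_1\supset N_2\supset\cdots$ such that each orbit space $X_i=X/N_i$ is a homogeneous manifold of the Lie group $G'/N_i$, and the projections $\kappa_i:X\to X_i$ induce a homeomorphism $X\to\varprojlim X_i$. The formula
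\begin{equation}\label{eq:quot}
\tau_i(\kappa_ix,\kappa_iy)=\sup_{h\in N_i}\tau(x,hy)
\end{equation}
defines a chronometer on $X_i$, generated by a unique invariant sub-Lorentzian structure. On a neighborhood of the diagonal of $X\times X$, the functions \eqref{eq:quot} decrease to $\tau$. A continuous curve $\gamma$ is $\tau$-admissible if and only if every $\kappa_i\gamma$ is $\tau_i$-admissible, and then
\[
L_\tau(\gamma)=\lim_{i\to\infty}L_{\tau_i}(\kappa_i\gamma).
\]
In particular, the inverse system $(X_i,\tau_i)$ determines $\tau$ on all of $X\times X$.
\end{theorem}

The main theorem of \cite{Beden} is statement II in case (c) for a connected Lie group acting on itself by left translations.

\begin{proof}
We begin with some consequences of the axioms which do not involve the group.

\begin{lemma}\label{lem:basic}
Suppose that $\tau$ has properties {\rm1--4}.
\begin{enumerate}
\item Each neighborhood $U$ of a point $x$ contains a neighborhood $V$ of $x$ such that $J(p,q)\subset U$ for all $p,q\in V$.
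\item The length $L_\tau$ is additive. For an admissible curve $\gamma:[a,b]\to X$, the function $t\mapsto L_\tau(\gamma|_{[a,t]})$ is finite and continuous.
\item The groups $\Iso(X,\tau)$ and $\Iso(X,\tau,\mu)$ are closed in $\Homeo(X)$.
\item If property {\rm5} holds, then $X$ is locally connected. If moreover the diamonds are open, then $\tau^+$ is lower semicontinuous.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
1. We may assume that $U$ is open, $\overline U$ is compact, and $\tau$ is upper semicontinuous on $\overline U\times\overline U$. If the claim fails, there are $p_n,q_n\to x$ and $z_n\in J(p_n,q_n)\setminus U$. For large $n$, an admissible curve from $p_n$ to $z_n$ meets $\partial U$ at a point $y_n$, and $p_n\le y_n\le q_n$. A limit point $y\in\partial U$ of the $y_n$ satisfies $x\le y\le x$, contrary to antisymmetry.

2. By property 2, refining a partition does not increase its sum, and additivity follows. Further, $0\le L_\tau(\gamma|_{[s,t]})\le\tau(\gamma(s),\gamma(t))$. By properties 1 and 3 and the compactness of $[a,b]$, the right side tends to $0$ uniformly as $t-s\to0^+$.

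3. Let isometries $f_n$ converge to $f\in\Homeo(X)$. By property 3, each point has a neighborhood $V$ such that, for $x,y\in V$,
\[
\tau(fx,fy)\ge\limsup_n\tau(f_nx,f_ny)=\tau(x,y).
\]
Now let $x\le y$ be arbitrary. Apply this inequality along a fine partition of an admissible curve $\gamma$ from $x$ to $y$. Property 2 gives $\tau(fx,fy)\ge L_\tau(\gamma)$, and property 4 gives $\tau(fx,fy)\ge\tau(x,y)$. The same is true of $f^{-1}$, so $f$ is an isometry.

Suppose that the $f_n$ preserve $\mu$, and let $\psi$ be continuous with compact support. The functions $\psi\circ f_n$ are uniformly bounded, are supported in one compact set, and converge to $\psi\circ f$. Hence $\int\psi\circ f\,d\mu=\int\psi\,d\mu$.

4. By part 1 and property 5, each point has arbitrarily small neighborhoods of the form $J(p,q)$. They are path connected, since an admissible curve from $p$ to a point of $J(p,q)$ stays in $J(p,q)$. Thus $X$ is locally connected.

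If the diamonds are open, then so are $I^+(p)=\bigcup_qI(p,q)$ and $I^-(q)=\bigcup_pI(p,q)$. Let $\tau(x,y)>c\ge0$, and take an admissible curve from $x$ to $y$ of length greater than $c$. By part 2, it can be cut at points $x',y'$ into three arcs such that the outer ones have positive length and the middle one has length greater than $c$. Then $\tau>c$ on the open neighborhood $I^-(x')\times I^+(y')$ of $(x,y)$.
\end{proof}

\textit{Proof of statement} I. Assume (a) or (b). By Lemma~\ref{lem:basic}(3), $G$ is a Polish group, so Lemma~\ref{lem:effros} applies to it. Write $x\prec y$ if $(x,y)$ is an interior point of $\{\tau>0\}$, and put $D(p,q)=\Int I(p,q)$.

\begin{lemma}\label{lem:prec}
The relation $\prec$ has the following properties.
\begin{enumerate}
\item The conditions $x\prec y$, $y\in\Int I^+(x)$ and $x\in\Int I^-(y)$ are equivalent. In particular, $D(p,q)=\{z:p\prec z\prec q\}$.
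\item If $x\le y\prec z$ or $x\prec y\le z$, then $x\prec z$.
\item Each neighborhood of $x$ contains points $p,q$ with $p\prec x\prec q$.
\item If $p\prec q$, then $p$ and $q$ lie in the closure of $D(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:prec}]
Clearly $x\prec y$ implies the other two conditions in part 1. Let $y\in\Int I^+(x)$ and $(x_n,y_n)\to(x,y)$. By Lemma~\ref{lem:effros}, $x_n=g_nx$ with $g_n\to e$. Then $\tau(x_n,y_n)=\tau(x,g_n^{-1}y_n)>0$ for large $n$, so $x\prec y$. The case $x\in\Int I^-(y)$ is symmetric.

Part 2 follows from part 1, because $x\le y$ implies $I^+(y)\subset I^+(x)$ and $I^-(x)\subset I^-(y)$. Part 3 follows from part 1 and property 5. For part 4, there are points $z$ with $p\prec z$ arbitrarily close to $p$, and those close enough satisfy $z\prec q$ since $\prec$ is open. The argument for $q$ is the same.
\end{proof}

Call $D=D(a,b)$ a \emph{small diamond} if $\overline D$ is compact and $\tau$ is upper semicontinuous and less than $+\infty$ on $\overline D\times\overline D$. Small diamonds cover $X$ by properties 1, 3 and 5, and isometries permute them. If $p,q\in D$, then $J(p,q)\subset D$ by Lemma~\ref{lem:prec}(2). Being closed in $\overline D$, the set $J(p,q)$ is compact. Define
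\[
P=\{(p,q): p\prec q,\ \text{and some small diamond contains both $p$ and $q$}\}.
\]
This is an open $G$-invariant subset of $X\times X$. By Lemma~\ref{lem:prec}(3), its projection to the first factor is all of $X$.

\begin{lemma}\label{lem:conn}
The set $P$ is path connected.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:conn}]
Let $(p,q)\in P$, and let $p',q'\in D(p,q)$ satisfy $p'\prec q'$. Choose admissible curves $\alpha$ from $p$ to $p'$ and $\beta$ from $q'$ to $q$, both defined on $[0,1]$. They lie in $J(p,q)$, and $\alpha(s)\le p'\prec q'\le\beta(1-s)$. Hence $s\mapsto(\alpha(s),\beta(1-s))$ joins $(p,q)$ to $(p',q')$ in $P$.

For $x\in X$, put $P_x=\{(p,q)\in P:x\in D(p,q)\}$. By Lemma~\ref{lem:prec}(3), this set is nonempty, and for any two of its elements $(p_1,q_1)$, $(p_2,q_2)$ there are $p'\prec x\prec q'$ in $D(p_1,q_1)\cap D(p_2,q_2)$. Thus $P_x$ lies in a single path component of $P$. Since the sets $D(p,q)$ are open, this component is a locally constant function of $x$, and hence is constant. Finally, the sets $P_x$ cover $P$ by Lemma~\ref{lem:prec}(4).
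\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:metric}
The topology of $P$ is induced by a $G$-invariant metric.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:metric}]
In case (a), let $E$ be the space of bounded continuous functions on $X$ with the uniform norm. In case (b), let $E=L^1(\mu)$. In the latter case every nonempty open set has positive measure, since the support of $\mu$ is nonempty and $G$-invariant. For $(p,q)\in P$ put
\[
\varphi_{p,q}(z)=\begin{cases}
\min\{\tau^+(p,z),\tau^+(z,q)\}&\text{in case (a)},\\
\mathbf 1_{D(p,q)}(z)&\text{in case (b)}.
\end{cases}
\]
In both cases $\varphi_{p,q}$ is positive on $D(p,q)$ and zero elsewhere. For $g\in G$ we have $\varphi_{gp,gq}=\varphi_{p,q}\circ g^{-1}$, and composition with $g^{-1}$ preserves the norm of $E$. It is therefore enough to show that $(p,q)\mapsto\varphi_{p,q}$ is a topological embedding of $P$ into $E$. Fix $(p,q)\in P$ and a small diamond $D$ containing $p$ and $q$.

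1. \emph{Continuity in case} (a). By Lemma~\ref{lem:basic}(4), $\tau^+$ is continuous on the compact set $\overline D\times\overline D$, and so is uniformly continuous there. For $(p',q')\in P\cap(D\times D)$, the function $\varphi_{p',q'}$ vanishes outside the compact subset $J(p',q')$ of $D$. Hence it belongs to $E$ and depends continuously on $(p',q')$.

2. \emph{Continuity in case} (b). We claim that if $O\subset X$ is open and $g_n\to e$ in $G$, then
\begin{equation}\label{eq:symdiff}
\mu\big(D\cap(O\,\triangle\, g_nO)\big)\to0.
\end{equation}
Let $B$ be the intersection of $O$ with a relatively compact open neighborhood of $\overline D$. Then $D\cap O=D\cap B$, and $D\cap g_nO=D\cap g_nB$ for large $n$. Each point of $B$ eventually lies in $g_nB$, so $\mu(B\setminus g_nB)\to0$. Since $\mu(g_nB)=\mu(B)<\infty$, also $\mu(g_nB\setminus B)\to0$. This proves \eqref{eq:symdiff}.

If $(p_n,q_n)\to(p,q)$, write $p_n=g_np$ and $q_n=h_nq$ with $g_n,h_n\to e$. For large $n$,
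\[
D(p_n,q_n)=g_n\big(\Int I^+(p)\big)\cap h_n\big(\Int I^-(q)\big)\subset D,
\]
and \eqref{eq:symdiff} gives $\varphi_{p_n,q_n}\to\varphi_{p,q}$.

3. \emph{Injectivity and continuity of the inverse.} Let $(p_n,q_n)\in P$ be any sequence with $\varphi_{p_n,q_n}\to\varphi_{p,q}$ in $E$. We show that $p_n\to p$; the proof that $q_n\to q$ is symmetric. Applied to constant sequences, this also gives injectivity. First,
\begin{equation}\label{eq:eventually}
\text{each $z\in D(p,q)$ lies in $D(p_n,q_n)$ for all large $n$.}
\end{equation}
In case (a) this holds because $\varphi_{p_n,q_n}(z)\to\varphi_{p,q}(z)>0$. In case (b), the sets $D(p,z)$ and $D(z,q)$ are nonempty open subsets of $D(p,q)$. They have positive measure, so both meet $D(p_n,q_n)$ for large $n$. Then $p_n\prec z\prec q_n$.

Suppose that $p_n\not\to p$. Passing to a subsequence, we may assume that all $p_n$ lie outside an open neighborhood $W$ of $p$ with $\overline W\subset D$. By Lemma~\ref{lem:prec}(4), there are points $z_k\in D(p,q)\cap W$ converging to $p$. By \eqref{eq:eventually}, there are indices $n_1<n_2<\cdots$ with $p_{n_k}\prec z_k$. An admissible curve from $p_{n_k}$ to $z_k$ meets $\partial W$ at a point $y_k$, and we may assume that $y_k\to y\in\partial W$. Since $y_k\le z_k$, we get $y\le p$. Since $y\ne p$, antisymmetry gives $y\notin J(p,q)$.

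Fix $z\in D(p,q)$. Then $y\prec z$, so $y$ lies in the closure of $D(y,z)$. As $J(p,q)$ is closed, the open set
\[
O=D(y,z)\setminus J(p,q)
\]
is nonempty. The function $\varphi_{p,q}$ vanishes on it. On the other hand, for $w\in O$ and all large $k$,
\[
p_{n_k}\le y_k\prec w\prec z\prec q_{n_k}.
\]
In case (a), property 2 and the lower semicontinuity of $\tau^+$ now give
\[
\liminf_k\varphi_{p_{n_k},q_{n_k}}(w)\ge\min\{\tau(y,w),\tau(w,z)\}>0.
\]
In case (b), Fatou's lemma gives $\liminf_k\int_O\varphi_{p_{n_k},q_{n_k}}\,d\mu\ge\mu(O)>0$. In either case this contradicts the convergence in $E$.
\end{proof}

Let $\Gamma$ be the isometry group of the metric just constructed on $P$. By Lemmas~\ref{lem:dw} and~\ref{lem:conn}, it is second countable and locally compact. The map $\iota:G\to\Gamma$, $\iota(f)=(f\times f)|_P$, is a continuous injective homomorphism.

Suppose that $\iota(f_n)\to F$ in $\Gamma$. Given $x\in X$, choose $q$ with $(x,q)\in P$. If $x_n\to x$, then $(x_n,q)\in P$ for large $n$, and $f_n(x_n)$ converges to the first coordinate of $F(x,q)$. It follows that the $f_n$ converge, uniformly on compact sets, to a continuous map $f$. Since $\iota(f_n^{-1})\to F^{-1}$, the maps $f_n^{-1}$ converge in the same sense to a continuous map. Passing to the limit in $f_nf_n^{-1}=f_n^{-1}f_n=\mathrm{id}$, we see that this map is the inverse of $f$. Thus $f_n\to f$ in $\Homeo(X)$. By Lemma~\ref{lem:basic}(3) we have $f\in G$, and $\iota(f)=F$. Hence $\iota$ is a homeomorphism onto a closed subgroup of $\Gamma$. This proves statement~I, and from now on we may assume (c).

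\medskip
\textit{Proof of statement} II. By Lemmas~\ref{lem:basic}(4), \ref{lem:lie} and~\ref{lem:effros}, $G$ is a Lie group and $X=G/H$. For later use, we prove the next three lemmas for any Lie group $G$, whose action need not be effective, and any invariant function $\tau$ on a connected manifold $G/H$ with properties 1--4.

Put $T(g)=\tau(o,go)$. Near $e$, this function is upper semicontinuous and less than $+\infty$. By invariance and property 2,
\begin{equation}\label{eq:super}
T(gg')\ge T(g)+T(g')\qquad\text{whenever }T(g),T(g')\ge0.
\end{equation}

\begin{lemma}\label{lem:nu}
Formula \eqref{eq:formula} defines an invariant anti-norm $\nu$. If, in the chart of Section~{\rm2}, $x_n,y_n\to0$, $t_n\to0^+$ and $(y_n-x_n)/t_n\to v$, then
\begin{equation}\label{eq:diff}
\limsup_n\frac{\tau(x_n,y_n)}{t_n}\le\nu_o(v).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:nu}]
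For $A\in\fg$, put $\hat\nu(A)=\inf_{t>0}T(\exp tA)/t$. This quantity lies in $\{-\infty\}\cup[0,+\infty)$. We claim that
\begin{equation}\label{eq:key}
\limsup_n\frac{T(\exp t_nA_n)}{t_n}\le\hat\nu(A)\qquad\text{if }t_n\to0^+,\ A_n\to A.
\end{equation}
It suffices to show that $\hat\nu(A)\ge c$ whenever $c\ge0$ and $T(\exp t_nA_n)\ge ct_n$ along a subsequence. Let $t>0$ be small and let $k_n=\lfloor t/t_n\rfloor$. By \eqref{eq:super}, $T(\exp k_nt_nA_n)\ge ck_nt_n$ along that subsequence. Upper semicontinuity gives $T(\exp tA)\ge ct$. By \eqref{eq:super}, this inequality extends to all $t>0$, and the claim follows.

Taking $A_n=A$ in \eqref{eq:key} shows that the infimum defining $\hat\nu(A)$ is the limit as $t\to0^+$. Since $\hat\nu(A_n)\le T(\exp t_nA_n)/t_n$, inequality \eqref{eq:key} also shows that $\hat\nu$ is upper semicontinuous. Positive homogeneity is clear. If $\hat\nu(A),\hat\nu(B)\ge0$, write $\exp(tA)\exp(tB)=\exp(tA_t)$, where $A_t\to A+B$ as $t\to0$. Then \eqref{eq:super} and \eqref{eq:key} give $\hat\nu(A+B)\ge\hat\nu(A)+\hat\nu(B)$. For other $A,B$ this inequality is trivial.

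The function $\hat\nu$ vanishes on the subspace $\fh$. By superadditivity it is constant on cosets of $\fh$, so $\hat\nu=\nu_o\circ\pi$ for a function $\nu_o$ on $T_oX$. Since $T(hgh^{-1})=T(g)$ for $h\in H$, the function $\nu_o$ is invariant under the isotropy representation. It therefore extends to a $G$-invariant function $\nu$ on $TX$. Finally, if $\hat\nu(A)\ge0$ and $\hat\nu(-A)\ge0$, then $o\le\exp(tA)o\le o$ for all $t>0$. Hence $A\in\fh$, and $C_o$ is pointed.

To prove \eqref{eq:diff}, note that $\tau(x_n,y_n)=T(\exp(-x_n)\exp y_n)$. By \eqref{eq:bch}, this equals $T(\exp t_nA_n)$ with $A_n\to v$, and \eqref{eq:key} applies.
\end{proof}

\begin{lemma}\label{lem:equal}
We have $\tau=\tau_\nu$, and no other invariant anti-norm generates $\tau$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:equal}]
1. Take $\xi$ and $K$ as in \eqref{eq:xi}. There is an open coordinate ball $W$ about $o$ such that
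\begin{equation}\label{eq:local}
|y-x|\le\xi(y-x),\qquad\tau(x,y)\le2K|y-x|\qquad(x,y\in W,\ x\le y).
\end{equation}
Otherwise, one of these inequalities fails for a sequence of pairs $x_n\le y_n$ with $x_n\ne y_n$ and $x_n,y_n\to0$. Put $t_n=|y_n-x_n|$, and pass to a subsequence for which $(y_n-x_n)/t_n$ converges to a unit vector $v$. By \eqref{eq:diff}, $0\le\limsup\tau(x_n,y_n)/t_n\le\nu_o(v)$. Thus $v\in C_o$, so $\xi(v)\ge2$ and $\nu_o(v)\le K$. Both inequalities then hold for large $n$, a contradiction.

2. We prove that $\tau\le\tau_\nu$. By property 4, it is enough to reparametrize each $\tau$-admissible curve $\gamma$ as a $\nu$-admissible curve of length at least $L_\tau(\gamma)$. By additivity and invariance, we may assume that $\gamma$ lies in $W$. By \eqref{eq:local}, the function $\sigma=\xi\circ\gamma$ is nondecreasing, and $\gamma=\tilde\gamma\circ\sigma$ for a $1$-Lipschitz curve $\tilde\gamma$ on an interval $[a,b]$. This curve is $\tau$-admissible and has the same $\tau$-length as $\gamma$. The function $\lambda(t)=L_\tau(\tilde\gamma|_{[a,t]})$ satisfies
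\[
0\le\lambda(t+s)-\lambda(t)\le\tau\big(\tilde\gamma(t),\tilde\gamma(t+s)\big)\le2Ks\qquad(s>0).
\]
Let $t\in(a,b)$ be a point at which $\lambda$ and $\tilde\gamma$ are differentiable. Moving $\tilde\gamma(t)$ to $o$ by an element of $G$ and applying \eqref{eq:diff}, we obtain $0\le\lambda'(t)\le\nu(\dot{\tilde\gamma}(t))$. Hence $\tilde\gamma$ is $\nu$-admissible, and integration gives $L_\tau(\gamma)\le\ell_\nu(\tilde\gamma)$.

3. We prove that $\tau_\nu\le\tau$. Let $\gamma:[0,1]\to X$ be $\nu$-admissible, and let $g$ be a lift with control $u$, so that $\hat\nu(u)=\nu(\dot\gamma)$. We must show that $\tau(\gamma(0),\gamma(1))\ge\ell_\nu(\gamma)$. After subdividing the lift and translating its pieces, we may assume by property 2 that $g(0)=e$ and that $T$ is upper semicontinuous at $g(1)$. Put $A_{m,j}=\int_{(j-1)/m}^{j/m}u\,dt$ for $1\le j\le m$. The step function equal to $mA_{m,j}$ on the $j$th interval converges to $u$ in $L^1$ as $m\to\infty$. Therefore $g_m=\exp A_{m,1}\cdots\exp A_{m,m}$ converges to $g(1)$. By \eqref{eq:jensen} and \eqref{eq:super},
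\[
T(g_m)\ge\sum_jT(\exp A_{m,j})\ge\sum_j\hat\nu(A_{m,j})\ge\ell_\nu(\gamma).
\]
Letting $m\to\infty$, we get $T(g(1))\ge\ell_\nu(\gamma)$.

4. Suppose that $\tau=\tau_{\nu'}$ for an invariant anti-norm $\nu'$. Along the curve $t\mapsto\exp(tA)o$, the value of $\nu'$ on the velocity is the constant $\nu'_o(\pi A)$. Hence $\nu'_o\le\nu_o$ by \eqref{eq:formula}.

Conversely, let $v\in C_o\subset\fm$. For small $t>0$, the point with coordinate $tv$ satisfies $\tau(o,tv)\ge t\nu_o(v)$. Choose a $\nu'$-admissible curve $z_t$ from $o$ to $tv$ with $\ell_{\nu'}(z_t)\ge t\nu_o(v)-t^2$. This curve is $\tau$-admissible. By Lemma~\ref{lem:basic}(1), it shrinks to $o$ as $t\to0$, and by \eqref{eq:local} its Euclidean length is at most $t\xi(v)$. Consequently
\[
v_t:=\frac1t\int\Psi(z_t(s))^{-1}\dot z_t(s)\,ds\longrightarrow v.
\]
Inequality \eqref{eq:jensen} for $\nu'$ gives $\nu'_o(v_t)\ge\nu_o(v)-t$. By upper semicontinuity, $\nu'_o(v)\ge\nu_o(v)$. Thus $\nu'=\nu$.
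\end{proof}

\begin{lemma}\label{lem:chow}
If $\tau$ also has property {\rm5}, then $\nu$ is a sub-Lorentzian structure.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:chow}]
By property 5 and transitivity, $I^+(o)$ has interior points. In particular, $\nu_o$ takes a positive value. Let $\mathfrak q\supset\fh$ be the subalgebra generated by $\pi^{-1}(C_o)$, and let $Q$ be the corresponding connected immersed Lie subgroup. A lift from $e$ of a $\nu$-admissible curve has its control in $\mathfrak q$. By existence of solutions of $\dot g=gu$ in $Q$ and their uniqueness in $G$, the lift stays in $Q$. Thus $I^+(o)\subset Qo$. The orbit map $Q\to X$ has constant rank $\dim\mathfrak q-\dim\fh$, so Sard's theorem forces $\mathfrak q=\fg$.
\end{proof}

Statement II follows from Lemmas~\ref{lem:nu}--\ref{lem:chow}.

\medskip
\textit{Proof of statement} III. Take $G'$ and $N_i$ from Lemma~\ref{lem:gy}. The group $G'$ is transitive, so $X_i=G'/N_i(H\cap G')$ is a connected homogeneous manifold of $G'/N_i$. The maps $\kappa_i$ are open and proper. A point of $\varprojlim X_i$ is a decreasing sequence of compact orbits. Their intersection contains some point $x$, and hence equals $\bigcap_iN_ix=\{x\}$. Thus $X\to\varprojlim X_i$ is a proper continuous bijection of metrizable spaces, and so is a homeomorphism.

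The function $\tau_i$ in \eqref{eq:quot} is well defined, and it is $G'$-invariant because $N_i$ is normal. Choose an open neighborhood $U$ of $o$ such that $\tau$ is upper semicontinuous on $U\times U$. After discarding finitely many $N_i$, we may assume that $N_1V\subset U$ for an open neighborhood $V$ of $o$. We verify the five properties of $\tau_i$.

\emph{Property} 1. Suppose that $x\le hx$ with $h\in N_i$. Then $x\le hx\le h^kx$ for all $k\ge1$. Since $N_i$ is compact, every neighborhood of $e$ contains a positive power of $h$. By Lemma~\ref{lem:basic}(1), $hx$ lies in every neighborhood of $x$, that is, $hx=x$. Hence $\tau_i$ vanishes on the diagonal. If $x\le hy$ and $y\le h'x$ with $h,h'\in N_i$, then $x\le hy\le hh'x$. Therefore $hh'x=x$ and $hy=x$.

\emph{Property} 2. If $x\le hy$ and $y\le h'z$, then $\tau(x,hh'z)\ge\tau(x,hy)+\tau(y,h'z)$. Now take suprema over $h$ and $h'$.

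\emph{Property} 3. The function $\tau(x,hy)$ is upper semicontinuous on $V\times V\times N_i$. Its supremum over the compact factor is upper semicontinuous on $V\times V$. As $\kappa_i$ is open, $\tau_i$ is upper semicontinuous on $\kappa_iV\times\kappa_iV$. The translates of $\kappa_iV$ cover $X_i$.

\emph{Property} 4. If $\gamma$ is $\tau$-admissible and joins $x$ to $hy$, then $\kappa_i\gamma$ is $\tau_i$-admissible, and
\[
L_\tau(\gamma)\le L_{\tau_i}(\kappa_i\gamma)\le\tau_i(\kappa_ix,\kappa_iy).
\]
The supremum of the left side over $\gamma$ and $h\in N_i$ equals the right side.

\emph{Property} 5. Let $U'$ be a neighborhood of $\kappa_ix$. Lemma~\ref{lem:basic}(1), which now applies to $\tau_i$, provides a neighborhood $V'\subset U'$. Choose $p,q\in\kappa_i^{-1}(V')$ with $x\in\Int I(p,q)$. Then $\kappa_i(\Int I(p,q))$ is an open neighborhood of $\kappa_ix$ contained in $I(\kappa_ip,\kappa_iq)$, and the latter set lies in $U'$.

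Thus $\tau_i$ is a chronometer. By Lemmas~\ref{lem:nu}--\ref{lem:chow}, it is generated by a unique invariant sub-Lorentzian structure.

The functions \eqref{eq:quot} are nonincreasing in $i$ and are at least $\tau$. Since $N_iy$ shrinks to $y$, they converge to $\tau$ at every point where $\tau$ is upper semicontinuous, and so on a neighborhood of the diagonal. If all $\kappa_i\gamma$ are admissible, then $\gamma(s)\le\gamma(t)$ whenever $t-s\ge0$ is small enough, and $\gamma$ is admissible by transitivity of $\le$. The converse was noted above. Finally, all the lengths involved may be computed using only partitions of sufficiently small mesh. Taking infima over these partitions, we obtain
\[
L_\tau(\gamma)=\inf_{(t_j)}\ \inf_i\ \sum_j\tau_i\big(\kappa_i\gamma(t_{j-1}),\kappa_i\gamma(t_j)\big)=\inf_iL_{\tau_i}(\kappa_i\gamma).
\]
The sequence on the right is nonincreasing, so its infimum is its limit. The theorem is proved.
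\end{proof}

The theorem gives new information even when the space is known to be a manifold.

\begin{corollary}\label{cor:smooth}
Let $\tau$ be a $G_0$-invariant chronometer on a homogeneous manifold $M=G_0/H_0$ of a Lie group. If the diamonds are open, then every bijection of $M$ preserving $\tau$ is an analytic diffeomorphism preserving the sub-Lorentzian structure, and these maps form a Lie group. If $M$ has a nonzero $G_0$-invariant Radon measure, then, whether or not the diamonds are open, the same holds for the isometries preserving this measure.
\end{corollary}

\begin{proof}
Let $G$ be the group in question. By Theorem~\ref{thm:main}, it is a Lie group. The natural homomorphism $G_0\to G$ is continuous, hence analytic. The induced bijection $G_0/H_0\to G/H$ is analytic and equivariant, so it has constant rank and is an analytic diffeomorphism. The $G$-invariant structure generating $\tau$ is also $G_0$-invariant, and such a structure is unique by Lemma~\ref{lem:equal}.
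\end{proof}

Case (b) also covers spaces that carry only an order and a volume.

\begin{corollary}\label{cor:order}
Let $Y$ be a finite-dimensional or locally contractible space with a partial order and a nonzero Radon measure $\mu$. Assume that each point has a neighborhood $U$ such that the order is closed in $U\times U$, that comparable points are joined by continuous monotone curves, and that each point is interior to order intervals whose endpoints are arbitrarily close to it. Let $G$ be the group of homeomorphisms which are order automorphisms and preserve $\mu$. If $G$ is transitive, then it is a Lie group, $Y=G/H$, and the order is the reachability relation of an invariant field of closed convex pointed cones.
\end{corollary}

\begin{proof}
Let $\sigma(x,y)$ be $0$ if $x\le y$ and $-\infty$ otherwise. This function has properties 1--4. On $X=\R\times Y$, let $\tau((s,x),(t,y))$ be $t-s$ if $s\le t$ and $x\le y$, and $-\infty$ otherwise. Properties 1--4 pass to $\tau$. Property 5 follows from the assumption on order intervals and Lemma~\ref{lem:basic}(1). The group $\Iso(X,\tau,dt\otimes\mu)$ is transitive, so it is a Lie group by Theorem~\ref{thm:main}. Its elements of the form $\mathrm{id}\times f$ make up a closed subgroup isomorphic to $G$. Hence $G$ is a Lie group, and it remains to apply Lemmas~\ref{lem:effros}, \ref{lem:nu} and~\ref{lem:equal} to $\sigma$.
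\end{proof}

The following two examples show the limits of Theorem~\ref{thm:main}.

\begin{example}
Let $(Y,d)$ be the $\ell^2$-product of circles of lengths $2^{-k}$, $k\ge1$. It is a compact group with an invariant geodesic metric. On $\R\times Y$, put $\tau((s,x),(t,y))=\sqrt{(t-s)^2-d(x,y)^2}$ if $t-s\ge d(x,y)$, and $\tau=-\infty$ otherwise. This chronometer satisfies each of (a), (b) and (c), and the space is infinite-dimensional. So inverse limits are needed in statement~III.
\end{example}

\begin{example}\label{ex:bad}
Consider the convex open set
\[
X=\{(x_0,x_1,x_2,x_3,x_4)\in\R^5: x_1<x_2<x_3<x_4\}.
\]
Put $\tau(x,y)=y_0-x_0$ if $x_j\le y_j$ for all $j$, and $\tau(x,y)=-\infty$ otherwise. Properties 1--3 are clear, straight segments give property 4, and small coordinate boxes give property 5. The maps
\[
x\mapsto\big(x_0+c,f(x_1),f(x_2),f(x_3),f(x_4)\big),
\]
where $c\in\R$ and $f$ is an increasing homeomorphism of $\R$, are isometries and act transitively. We claim that \emph{no second countable locally compact group acts continuously and transitively on $X$ by isometries}.

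Suppose that such a group exists. Dividing by the kernel of the action, applying Lemma~\ref{lem:lie} and taking the identity component, we obtain a transitive connected Lie group $G$ of isometries. Distinct points $x\le y$ differ in exactly one coordinate if and only if $J(x,y)$ is totally ordered. In that case $gx$ and $gy$ also differ in exactly one coordinate. Its index is a locally constant function of $g\in G$, and so is independent of $g$. Any two points of a slice $X\cap\{x_j=c\}$ are joined in that slice by a polygonal path with edges parallel to the other axes. It follows that $(gx)_j=f_j(x_j)$, where each $f_j$ is a homeomorphism of $\R$ depending on $g$.

Since $g$ and $g^{-1}$ preserve $X$, for $j=1,2,3$ we have $a<b$ if and only if $f_j(a)<f_{j+1}(b)$. Thus $f_{j+1}$ maps $(a,\infty)$ onto $(f_j(a),\infty)$, and $f_1=f_2=f_3=f_4$. So $G$ acts continuously on $\R$, and transitively on the four-dimensional manifold of increasing quadruples. The action on $\R$ is transitive, and hence is analytic in the coset space structure. But by Lie's classification, a connected Lie group acting effectively and transitively on the line has dimension at most three \cite[\S4.1]{Ghys}. This contradiction proves the claim.
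\end{example}

\section{Direct Theorem}

It remains to decide which invariant structures generate chronometers. The condition and the proof extend those given for Lie groups in \cite{Beden}.

\begin{definition}[Chronological condition]
An invariant sub-Lorentzian structure $\nu$ on $G/H$ satisfies the \emph{chronological condition} if each neighborhood $U$ of $o$ contains an open neighborhood $V$ of $o$ such that no $\nu$-admissible curve with both ends in $V$ leaves $U$.
\end{definition}

\begin{theorem}\label{thm:direct}
Let $\nu$ be an invariant sub-Lorentzian structure on a connected manifold $G/H$, where $H$ is any closed subgroup of a Lie group $G$. Then $\tau_\nu$ is a chronometer if and only if $\nu$ satisfies the chronological condition. If $\{\nu_o>0\}$ is open in $T_o(G/H)$, as it is for a Lorentzian metric, then the diamonds of $\tau_\nu$ are open.
\end{theorem}

\begin{proof}
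Necessity follows from Lemma~\ref{lem:basic}(1). Assume the chronological condition. By invariance, it holds at every point.

\textit{Properties 1 and 2.} A closed $\nu$-admissible curve through $x$ lies in every neighborhood of $x$, and so is constant. This gives property 1. Concatenation of curves gives property 2.

\textit{Property 3.} By \eqref{eq:xi}, there is a compact coordinate ball $B$ about $o$ such that $\xi(\Psi(z)w)\ge|w|$ for $z\in B$ and $w\in C_o$. Let $V$ correspond to $B$ in the chronological condition. Suppose that $(x_n,y_n)\to(x,y)$ in $V\times V$ and $\tau_\nu(x_n,y_n)\ge c\ge0$. Choose $\nu$-admissible curves $z_n$ from $x_n$ to $y_n$ of length at least $c-1/n$. They lie in $B$ and satisfy $\dot z_n=\Psi(z_n)w_n$ with $\int|w_n|\,dt\le\xi(y_n-x_n)$. We may therefore parametrize them on $[0,1]$ so that the $w_n$ are uniformly bounded.

Along a subsequence, $z_n\to z$ uniformly and $(w_n,\nu_o(w_n))\to(w,\theta)$ weakly in $L^2$. The functions with values in $\widehat C$ form a closed convex, and hence weakly closed, subset of $L^2$. So $0\le\theta\le\nu_o(w)$ almost everywhere. Passing to the limit in the integral equation gives $z(t)=x+\int_0^t\Psi(z)w\,ds$. Thus $z$ is a $\nu$-admissible curve from $x$ to $y$, and $\tau_\nu(x,y)\ge\int_0^1\theta\,dt\ge c$.

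\textit{Property 4.} A $\nu$-admissible curve $\gamma$ from $x$ to $y$ is $\tau_\nu$-admissible. Each of its partition sums is at least $\ell_\nu(\gamma)$, so $\ell_\nu(\gamma)\le L_{\tau_\nu}(\gamma)$. On the other hand, no $\tau_\nu$-admissible curve from $x$ to $y$ is longer than $\tau_\nu(x,y)$. Taking suprema gives property 4.

\textit{Property 5.} Put $S=\{A\in\fg:\nu_o(\pi A)>0\}$ and $\Sigma=\{g\in G:\tau_\nu(o,go)>0\}$. The set $S$ is nonempty and $S+\pi^{-1}(C_o)\subset S$. Hence the span of $S$ contains $\pi^{-1}(C_o)$, and $S$ generates $\fg$. Let $U$ be a neighborhood of $o$, and let $V$ correspond to it in the chronological condition. By Lemma~\ref{lem:krener}, there is $g\in\Int\Sigma$ so close to $e$ that $p=g^{-1}o$ and $q=go$ lie in $V$. Then $I(p,q)\subset U$. For $k$ near $e$, both $gk$ and $k^{-1}g$ lie in $\Sigma$, which means that $ko\in I(p,q)$. Hence $o\in\Int I(p,q)$.

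\textit{Openness of the diamonds.} Suppose that $\{\nu_o>0\}$ is open. The points $z$ of the chart with $\nu_o(z)>0$ form an open subset $O$ of $I^+(o)$. Let $k\in\Sigma$, let $\gamma$ be a $\nu$-admissible curve of positive length from $o$ to $ko$, and let $g$ be a lift of it. At some interior time $t$, the velocity exists and $\nu(\dot\gamma(t))>0$. Then $g(t)^{-1}\gamma(s)\in O$ for some $s>t$. Write $k=k_1k_2k_3$, where $k_1=g(t)$ and $k_2=g(t)^{-1}g(s)$. We have $k_2\in\Int\Sigma$. Also $o\le k_1o$ and $o\le k_3o$, so $k_1\Sigma k_3\subset\Sigma$. Therefore $k\in\Int\Sigma$. Thus $\Sigma$ is open, and so are $I^+(o)=\Sigma o$, $I^-(o)=\Sigma^{-1}o$ and their translates.
\end{proof}

\section{Conclusion}

By Theorems~\ref{thm:main} and~\ref{thm:direct}, the finite-dimensional spaces with a chronometer that admit a transitive second countable locally compact group of isometries are exactly the homogeneous sub-Lorentzian manifolds $G/H$ satisfying the chronological condition. The infinite-dimensional ones are inverse limits of such manifolds. Local compactness of the group does not have to be assumed if the diamonds are open or if the symmetries preserve a volume. In these two cases the Lie group, the analytic structure, the cone and the anti-norm are all recovered from synthetic data.

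Example~\ref{ex:bad} shows that a chronometer with a transitive isometry group need not come from a homogeneous manifold of a Lie group. The space in that example is nevertheless a manifold. We do not know whether this is true of every finite-dimensional space with a chronometer and a transitive isometry group.

\end{document}
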